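# Nearly Sharp Transfer Bounds for Meta Learning with Symmetric-Norm Classifier Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner selects a feature embedding from past tasks, and a base-learner fits a regularized linear head on each new task. Guan, Lu, Xiang and Hospedales (2020) state a transfer bound in which the required number of tasks is linear in the VC-dimension $v$ of the scoring class, whatever the base-learner. We ask whether the regularizer of the head changes this number, and answer the question for every norm constraint invariant under coordinate permutations and sign changes. At fixed accuracy and task size, the answer is $v\,\kappa(v)$ up to logarithmic factors inside and outside $\kappa$, where $\kappa$ is an explicit function of the norm. For features bounded in $\ell_p$, in any dimension, the answer is $v^{\max\{1,p/2\}}$ when $1<p<\infty$. It is exponential in $v$ for lasso heads, and it is $v\min\{m,v\}$ for box-constrained heads with $m$ examples per task. In particular, the linear bound does not hold in general.

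## Introduction

In meta-learning based multiclass classification (MLMC), a feature map is trained on $n$ tasks with $m$ examples each. It is then frozen, and only the last layer is refitted on a future task. A transfer bound must therefore control two errors: fitting a head from $m$ examples, and choosing a feature map from $n$ tasks.

Guan et al. (2020) measure both errors by one quantity, the VC-dimension $v$ of the class $\Pi_1\mathcal F$ of end-to-end scoring functions. For $k$ classes and margin $\rho$, their bound has order $(k/\rho)(\sqrt{v/m}+\sqrt{v/n})$. It mentions neither the feature dimension nor the base-learner. This suggests a question: *once the complexity of the scoring class is fixed, does it matter how the head is regularized?*

Within a task, the rate $\sqrt{v/m}$ holds for every regularizer. Across tasks, we show that the regularizer can move the required number of tasks from linear to exponential. Our contributions are the following.

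**(1)** For every symmetric head constraint, we prove upper and lower bounds governed by the same function $\kappa$ (Theorem 1). The upper bound does not depend on $k$ and is polylogarithmic in $1/\rho$. The lower bound applies to the misclassification probability of every meta-learner that selects a map from the given family.

**(2)** We determine the dimension-free answer over the whole $\ell_p$ scale (Theorem 3). Both endpoints are exceptional. For box-constrained heads, larger training tasks make more tasks necessary for uniform convergence. We prove this using probabilistically checkable proofs.

**(3)** We show that the regularizer can also change the exponent of $n$. For heads that are the sum of a dense and a sparse part, the rate is $n^{-1/p}$ with $p>2$ (Theorem 4).

Sect. Preliminary fixes the notation, and Sect. Theoretical Results states the bounds. Sect. Related Work compares them with earlier results and credits the tools used. All proofs are in the supplementary material.

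## Preliminary

### Learning Setup

**Tasks and Environments.** A task is a distribution $\mu$ on $\mathcal X\times[k]$, and an environment $\mathcal E$ is a distribution on tasks. A sample $S$ is generated by drawing $\mu\sim\mathcal E$ and then $S\sim\mu^m$. The training data are $n$ independent samples $S^1,\dots,S^n$.

**Heads.** The head set $W\subset\mathbb R^d$, $d\ge2$, is a convex body invariant under coordinate permutations and sign changes. Features are measured in the dual norm $\|z\|=\max_{w\in W}\langle w,z\rangle$, normalized by $\|e_1\|=1$. Thus lasso heads correspond to $\ell_\infty$ features, and box heads $W=[-1,1]^d$ to $\ell_1$ features.

**Feature Maps.** A family $\mathcal D$ of maps $\varphi:\mathcal X\to\mathbb R^d$ is *$v$-admissible* if
$$\Pi_1\mathcal F=\{x\mapsto\langle w,\varphi(x)\rangle:\ w\in W,\ \varphi\in\mathcal D\}$$
is uniformly bounded by $1$ and its subgraphs have VC-dimension at most $v$. This is the hypothesis of Guan et al. The maps may be nonlinear and need not have a parametric form.

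### Margin Loss and Transfer Risk

Let $0<\rho\le1$ and $\Phi_\rho(t)=\min\{1,(1-t/\rho)_+\}$. The base-learner $f_\varphi$ returns any minimizer in
$$\hat\ell_\varphi(S)=\min_{w_1,\dots,w_k\in W}\frac1m\sum_{i=1}^m\Phi_\rho\Big(\langle w_{y_i},\varphi(x_i)\rangle-\max_{y\ne y_i}\langle w_y,\varphi(x_i)\rangle\Big).$$
The transfer risk $R_{\mathcal E}(f_\varphi)$ is its expected margin loss on a fresh example of a fresh task. Our object of study is the *across-task error*
$$\Delta_{n,m}=\mathbb E\sup_{\varphi\in\mathcal D}\Big(\mathbb E_S\hat\ell_\varphi(S)-\frac1n\sum_{l=1}^n\hat\ell_\varphi(S^l)\Big).$$
We write $\Delta^*_{n,m}(W,v)$ for its supremum over input spaces, $v$-admissible families and environments.

Let $\mathfrak r_m$ be the supremum of $\mathbb E\|m^{-1}\sum_i\xi_i\varphi(x_i)\|$ over $\varphi$ and $x_1,\dots,x_m$, where the $\xi_i$ are independent random signs. For a fixed map and task, the standard multiclass margin estimate (Mohri et al. 2018, proof of Theorem 9.2) is
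$$\mathbb E\sup_{w\in W^k}\big(\text{expected loss}-\text{empirical loss}\big)\le4k\mathfrak r_m/\rho.\tag{1}$$
Together with McDiarmid's inequality, it shows that with probability at least $1-\delta$, all $\varphi\in\mathcal D$ satisfy
$$R_{\mathcal E}(f_\varphi)\le\frac1n\sum_{l=1}^n\hat\ell_\varphi(S^l)+\frac{4k\mathfrak r_m}{\rho}+\Delta_{n,m}+\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{2}$$
We always have $\mathfrak r_m\le\sqrt{v/m}$ (Lemma 1), so it remains to determine $\Delta_{n,m}$.

### The Head Factor

**Definition.** Let $\lambda(i)=\|e_1+\dots+e_i\|=\max_{w\in W}(w_1+\dots+w_i)$. For $u\ge1$, the *head factor* is
$$\kappa(u)=\max\Big\{\frac Nb\cdot\frac{\lambda(b)^2}{\lambda(N)^2}:\ 1\le b\le N\le d,\ \ \lambda(N)^2\le u\,\lambda(b)^2\Big\}.$$

It is nondecreasing and lies in $[1,d]$. Throughout, $c,C$ denote positive absolute constants that may change between occurrences, and $c_p,C_p$ depend only on $p$. We assume the usual measurability conditions.

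## Theoretical Results

**Theorem 1 (Transfer Bound for MLMC with a Symmetric Head Set).** *Let $W$ be any head set.*

*(i) For every $k\ge2$ and $\epsilon\in(0,1)$, with $L=\log(16dmnv/(\rho\epsilon))$,*
$$\Delta^*_{n,m}(W,v)\le\epsilon+L^C\sqrt{\frac{m\,v\,\kappa(vL^C/\epsilon^2)}{n}}.$$

*(ii) Let $k=2$, and suppose that $u:=cv/\log(2d)\ge4$. For all $m$ and $n$,*
$$\Delta^*_{n,m}(W,v)\ge c\min\Big\{1,\sqrt{u\,\kappa(u)/n}\Big\}.$$

*(iii) Under the assumptions of (ii), there is a $v$-admissible family $\mathcal D$ of linear maps with the following property. Let $n\le cu\kappa(u)$ and let $m$ be arbitrary. For every rule that selects $\hat\varphi\in\mathcal D$ from the training data, there is an environment in which $f_{\hat\varphi}$ has expected misclassification probability at least $1/8$, while some $f_{\varphi^*}$, $\varphi^*\in\mathcal D$, never misclassifies.*

The construction also gives a counterexample to Theorem 1 of Guan et al. (2020). For $n\le cu\kappa(u)$ and every $m$, it provides an environment in which, almost surely, some map has empirical loss zero and transfer risk at least $1/4$. With $\ell_p$ features and $p>2$, we can let both $n/v$ and $m/v$ tend to infinity.

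The step that fails in their proof is the use of a covering estimate for $\Pi_1\mathcal F$ on the set they call $\Pi_1\mathcal F(\mathbf X)$. A vector in that set uses a different head in each task. It need not be the restriction of a single function in $\Pi_1\mathcal F$.

### Covering Number Transfer Bound for MLMC

Theorem 1(i) follows by chaining from the next result.

**Theorem 2 (Covering the Task Losses).** *Let $\mathcal D$ be $v$-admissible and let $L$ be as above. For any $S^1,\dots,S^n$, the set $\{(\hat\ell_\varphi(S^l))_{l\le n}:\varphi\in\mathcal D\}$ has an $\epsilon$-cover in the maximum norm whose size $\mathcal N(\epsilon)$ satisfies*
$$\log\mathcal N(\epsilon)\le L^C\,mv\,\epsilon^{-2}\,\kappa(vL^C/\epsilon^2).$$
*For $\ell_p$ features with $1\le p<\infty$, we also have $\log\mathcal N(\epsilon)\le L^{C_p}mv^{\max\{1,p/2\}}\epsilon^{-2}$.*

The proof starts from the fact that $\hat\ell_\varphi(S)$ is determined by the labels and the norms $\|\sum_ia_i\varphi(x_i)\|$. We recover these norms, on all tasks at once, from the scores of about $m\kappa/\epsilon^2$ random heads. These heads may depend on $\varphi$ but are shared by all tasks. Each therefore gives one member of $\Pi_1\mathcal F$, to which the VC hypothesis applies.

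### Dimension-Free Transfer Bounds for MLMC

Let $\Delta^*_{n,m}(\ell_p,v)$ be the worst across-task error for $\ell_p$ features over all dimensions $d$. Put $L_0=\log(16mnv/\rho)$.

**Theorem 3 (The $\ell_p$ Scale).** *The upper bounds below hold for every $k$. The lower bounds hold for $k=2$ and $v\ge C_p$.*

*(i) Let $1<p<\infty$ and $a=\max\{1,p/2\}$. Then*
$$c_p\min\Big\{1,\sqrt{(v/\log v)^a/n}\Big\}\le\Delta^*_{n,m}(\ell_p,v)\le L_0^{C_p}\sqrt{mv^a/n}.$$
*For fixed $p,k,\rho,\epsilon$, some $n=\tilde O(v^a)$ gives $\Delta^*_{n,m}(\ell_p,v)\le\epsilon$ for all $m$.*

*(ii) For box heads,*
$$c\min\Big\{1,\sqrt{\frac{v\min\{m,v\}}{n\log^Cv}}\Big\}\le\Delta^*_{n,m}(\ell_1,v)\le L_0^C\sqrt{\frac{v\min\{m,v\}}n}.$$

*(iii) For lasso heads, $\Delta^*_{n,m}(\ell_\infty,v)\ge c$ whenever $n\le e^{cv}$. Conversely, every head set satisfies $\Delta^*_{n,m}(W,v)\le\epsilon$ once $n\ge(C/\epsilon)^{v+2}\log(16mnv/(\rho\epsilon))$.*

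For $k=2$, a fixed margin and a fixed small accuracy, the number of tasks is therefore as follows.

| Head set | Feature norm | Number of tasks |
|---|---|---|
| Box | $\ell_1$ | $\tilde\Theta(v\min\{m,v\})$ |
| $\ell_{p/(p-1)}$ ball | $\ell_p$, $1<p\le2$ | $\tilde\Theta(v)$ |
| $\ell_{p/(p-1)}$ ball | $\ell_p$, $2<p<\infty$ | $\tilde\Theta(v^{p/2})$ |
| Lasso | $\ell_\infty$ | $2^{\Theta(v)}$ |

Box heads have $\kappa\equiv1$, so part (ii) shows that the factor $m$ in Theorem 1(i) cannot be removed. The next theorem shows that the accuracy inside $\kappa$ cannot be removed either.

**Theorem 4 (A Rate Slower than $n^{-1/2}$).** *Let $2<p<\infty$, $k=2$, $d=4n$ and $C\log(2n)\le v\le n^{2/p}$. Let $W$ be the Minkowski average of the unit balls of $\ell_{p/(p-1)}$ and $\ell_1$, so that $\|z\|=(\|z\|_p+\|z\|_\infty)/2$. Then*
$$c_p\sqrt{v/\log(2n)}\;n^{-1/p}\le\Delta^*_{n,m}(W,v)\le L_0^{C_p}\sqrt v\,(m/n)^{1/p}.$$

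### From Theory to Implementation

The head factor is easy to evaluate before training.

- For $\ell_p$ features with $p\le2$, it equals $1$.
- For $2<p<\infty$, it is within a factor $2$ of $\min\{u^{p/2},d\}^{1-2/p}$.
- For the lasso, it equals $d$.
- For the elastic-net set $\{\|w\|_2\le1,\ \|w\|_1\le\sqrt s\}$ with $s\in[d]$, we have $\lambda(i)=\sqrt{\min\{i,s\}}$ and $\kappa\equiv d/s$.

At a fixed VC-dimension, stronger sparsity in the head thus requires more tasks in the worst case.

Theorems 1(i) and 2 also hold when the base-learner minimizes the multi-margin loss $\Psi$ of Guan et al. and $\hat\ell_\varphi$ denotes the optimal value. That value lies in $[0,1]$, and $\Psi$ is $2/\rho$-Lipschitz in the maximum norm of the scores. Convexity and $\Psi(0)=1$ give $\Psi((1-\alpha)s)\le\Psi(s)+\alpha$. The proofs use no other property of the loss.

## Related Work

The environment model is due to Baxter (2000), and the decomposition (2) follows Maurer (2009) and Guan et al. (2020). Two lines of work are closest to our results.

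**Transfer Bounds for Shared Representations.** Maurer, Pontil and Romera-Paredes (2016) bound the across-task error by a Gaussian average over all $d$ feature coordinates, multiplied by a Euclidean Lipschitz constant of the heads. Tripuraneni, Jordan and Jin (2020) use a related complexity. These bounds adapt to the data and can be smaller than ours in a particular environment. Under the VC hypothesis alone, treating the coordinates separately gives $\tilde O(dv)$ tasks. For fixed task size, Theorem 1 replaces $d$ by $\kappa$ and shows that this is the correct factor for each head set.

Aliakbarpour et al. (2024) bound the number of tasks by the pseudodimension of the zero-one analogue of $\{\hat\ell_\varphi\}$. They evaluate it for unconstrained halfspaces on linear maps. Alon et al. (2024) study finite families of hypothesis classes. To our knowledge, no earlier work determines the dependence on the norm that constrains the head.

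**Sketching of Norms.** Li, Wang and Woodruff (2020) show that answering an $\ell_p$-norm query on a $v$-dimensional subspace, to constant accuracy, takes $\tilde\Theta(v^{p/2})$ bits when $p>2$. Their result explains the exponent in Theorem 3(i), and our use of nearly orthogonal vectors follows theirs. Błasiok et al. (2017) characterize the streaming complexity of symmetric norms. The function $\kappa$ is an analogue of their parameter, truncated according to the dimension of the subspace.

Our estimator combines CountSketch (Charikar et al. 2002), subsampling (Indyk and Woodruff 2005) and multilevel Monte Carlo (Giles 2008). Lemma 3 adapts a leverage-score argument of Clarkson et al. (2019) and Musco et al. (2022). The use of random projections to analyze margins goes back to Arriaga and Vempala (1999).

## Conclusion and Future Work

The VC-dimension of the scoring class does not by itself determine how many tasks meta learning needs. For symmetric head constraints at fixed task size, the missing quantity is $\kappa$. Our bounds are worst-case and leave polylogarithmic gaps. Two further questions remain: **(i)** the joint dependence on task size and accuracy for each individual norm, and **(ii)** the analogue of $\kappa$ for group and matrix regularizers.

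---

# SUPPLEMENTARY MATERIAL

Section A collects auxiliary results. Section B proves Theorems 2 and 1(i), Section C proves Theorem 1(ii)–(iii), and Section D proves Theorems 3 and 4.

## A. Auxiliary Results

Let $z_1^*\ge\dots\ge z_d^*$ be the ordered absolute values of $z$, and set $z_{d+1}^*=0$. Write
$$\|z\|_{(b)}=\sum_{i\le b}z_i^*,\qquad G_t(z)=\sum_j(|z_j|-t)_+.$$
Averaging over sign changes and permutations gives
$$\|z\|_{(b)}\le b\|z\|/\lambda(b).\tag{3}$$
Hence $z_b^*\le\|z\|/\lambda(b)$, the ratio $b/\lambda(b)$ is nondecreasing, and $\lambda(b)\mathbf 1_B/b\in W$ whenever $|B|=b$. In particular, $W$ contains the $\ell_1$ unit ball. We also use Fan's dominance theorem (Bhatia 1997, Chapter IV): if $\|z'\|_{(b)}\le\|z\|_{(b)}$ for all $b$, then $\|z'\|\le\|z\|$.

If $\mathcal N$ bounds the covering numbers of the task losses on all samples, symmetrization and Dudley's bound give
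$$\Delta_{n,m}\le C\alpha+\frac C{\sqrt n}\int_\alpha^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\qquad(0<\alpha<1).\tag{4}$$

**Lemma 1.** *Let $\mathcal D$ be $v$-admissible.*

*(a) Each $V_\varphi=\operatorname{span}\varphi(\mathcal X)$ has dimension at most $v$, and $\mathfrak r_m\le\sqrt{v/m}$.*

*(b) On $M$ inputs and for $0<\beta\le1$, there are at most $(6M/\beta)^v$ arrays $(\lceil f(x_i)/\beta\rceil)_{i\le M}$ with $f\in\Pi_1\mathcal F$.*

*(c) Let $\varphi,\varphi'$ be feature maps, possibly with different head sets and corresponding norms. Let $0\le\alpha\le1$. Suppose that on a sample $S$, for all $a\in\mathbb R^m$,*
$$(1-\alpha)\Big\|\sum_ia_i\varphi(x_i)\Big\|\le\Big\|\sum_ia_i\varphi'(x_i)\Big\|+\gamma\|a\|_1.$$
*Then $\hat\ell_{\varphi'}(S)\le\hat\ell_\varphi(S)+\alpha+2\gamma/\rho$.*

*Proof.* (a) Inputs with linearly independent features are shattered at threshold zero, since $W$ is a neighborhood of the origin. By John's theorem, $V_\varphi$ has a Euclidean norm with $\|z\|\le|z|\le\sqrt v\|z\|$. This gives the bound on $\mathfrak r_m$.

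(b) Apply the Sauer–Shelah lemma to the points $(x_i,j\beta)$ with integer $|j|\le1/\beta+1$.

(c) The two norms are the support functions of the convex sets $P,P'\subset\mathbb R^m$ of attainable score vectors. Thus $(1-\alpha)P\subset P'+[-\gamma,\gamma]^m$. Apply this inclusion to each of the $k$ optimal heads for $\varphi$. Shrinking the scores costs at most $\alpha$, because $\Phi_\rho((1-\alpha)t)\le\Phi_\rho(t)+\alpha$. Perturbing them costs at most $2\gamma/\rho$. ∎

The next lemma reduces a symmetric norm to sums over coordinates.

**Lemma 2.** *Let $z,z'\in\mathbb R^d$ and $\eta>0$. Suppose that $|G_t(z)-G_t(z')|\le\eta b/\lambda(b)$ for every $b\in[d]$ and every positive integer multiple $t$ of $\eta/\lambda(b)$ with $t\ge\max\{z^*_{b+1},z'^*_{b+1}\}$. Then $\big|\|z\|-\|z'\|\big|\le C\eta\log^2(2d)$.*

*Proof.* Put $\psi_i=\lambda(i)^{-1}\sum_{j=i}^d1/j$ and $\psi_{d+1}=0$. The sequence $\psi$ is nonincreasing, and splitting it into dyadic blocks gives $\|\psi\|\le C\log^2(2d)$. Moreover,
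$$\|\psi\|_{(b)}-b\psi_{b+1}\ge\frac1{\lambda(b)}\sum_{i\le b}\sum_{j=i}^b\frac1j=\frac b{\lambda(b)}.$$

Let $b\in[d]$ maximize $\|z'\|_{(b)}-\|z\|_{(b)}-2\eta\|\psi\|_{(b)}$. Then $z'^*_{b+1}\le z^*_{b+1}+2\eta\psi_{b+1}$. Let $t$ be the smallest positive multiple of $\eta/\lambda(b)$ that is at least the right side. The hypothesis applies to $(b,t)$, and $G_t(z)\le\|z\|_{(b)}-bz^*_{b+1}$. Therefore
$$\|z'\|_{(b)}\le bt+G_t(z')\le\|z\|_{(b)}+2\eta b\psi_{b+1}+\frac{2\eta b}{\lambda(b)}\le\|z\|_{(b)}+2\eta\|\psi\|_{(b)}.$$
The maximum is thus nonpositive. Fan's theorem gives $\|z'\|\le\|z^*+2\eta\psi\|\le\|z\|+2\eta\|\psi\|$. Exchange $z$ and $z'$ to finish. ∎

The dimension of the subspace enters through the following lemma. For $0<\tau\le1$, define
$$I_{V,\tau}=\{j:\ |z_j|\ge\tau\text{ for some }z\in V\text{ with }\|z\|\le1\},$$
$$K(\tau)=2\sum_{i\le d:\ \tau\lambda(i)\le4\sqrt v}\min\{1,(\tau\lambda(i))^{-2}\}\in[2,2d].$$

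**Lemma 3.** *If $\dim V\le v$ and $\|z\|\le1$, then $\sum_{j\in I_{V,\tau}}\min\{1,z_j^2/\tau^2\}\le K(\tau)$.*

*Proof.* Assume that $I=I_{V,\tau}$ is nonempty. By (3), for every vector in the unit ball the sum is at most
$$H:=\sum_{i\le|I|}\min\{1,(\tau\lambda(i))^{-2}\},$$
and $H\ge1$. Form $I'\subset I$ by keeping each index independently with probability $1/(2H)$. Let $P$ be the orthogonal projection onto the restriction of $V$ to $I'$.

Fix $j\in I$ and a vector $x\in V$ witnessing its membership. Condition on $j\in I'$. By Markov's inequality, $\sum_{i\in I'\setminus\{j\}}\min\{1,x_i^2/\tau^2\}<1$ with probability at least $1/2$. On that event,
$$P_{jj}\ge x_j^2\Big/\sum_{i\in I'}x_i^2\ge1/2.$$
Hence $v\ge\mathbb E\operatorname{tr}P\ge|I|/(8H)$. The terms of $H$ with $\tau\lambda(i)>4\sqrt v$ therefore total at most $|I|/(16v)\le H/2$. It follows that $H\le K(\tau)$. ∎

**Lemma 4 (Multilevel Estimator).** *Let $0<\tau\le1$ and $1\le K\le2d$. Let $Q$ be a positive integer and $\Lambda=\log(2dQ)$. There is a random matrix $A$, with $d$ columns, at most $CQ\Lambda^3$ rows and entries bounded by $Q$, that has the following property.*

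*For each nondecreasing $1$-Lipschitz $g:\mathbb R\to[0,\tau]$ vanishing on $(-\infty,\tau]$, there is a random function $E_g$, which is $(2dQ)^C$-Lipschitz in the maximum norm, such that*
$$\mathbb E\Big|E_g(Az)-\sum_jg(|z_j|)\Big|\le C\Lambda^2\tau\sqrt{Ks/Q}$$
*whenever $\sum_j\min\{1,z_j^2/\tau^2\}\le K$. Here $s=\max\{1,\#\{j:g(|z_j|)>0\}\}$.*

*Proof.* Repeat every coordinate $Q$ times, and keep the name $z$ for the resulting vector of length $D=dQ$. The set $J=\{j:g(|z_j|)>0\}$ then has $|J|\le Q\min\{s,K\}$. For $0\le l\le l_0=\lceil\log_4D\rceil$, put $\tau_l=2^{-l}\tau$ and $\theta_l=4^{-l}/K$. The hypothesis gives
$$\theta_l\sum_i\min\{z_i^2,\tau_l^2\}\le Q\tau_l^2.\tag{5}$$

*Construction.* Let $R$ be an odd integer of order $\Lambda$, and let $B=10(2Q+R)$. For each $i\le D$, independently draw a uniform $U_i\in[0,1]$, uniform buckets $h_r(i)\in[B]$ and uniform signs $\xi_r(i)$, for $r\le R$. Let $\Omega_l=\{i:U_i\le\theta_l\}$. The entries of $Az$ are the sums of $\xi_r(i)z_i$ over the indices $i\in\Omega_l$ in a given bucket of $h_r$, for all $l$, $r$ and buckets.

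For every $j$, define
$$\hat z_{l,j}=z_j+\operatorname*{median}_{r\le R}\ \xi_r(j)\sum_{\substack{i\in\Omega_l\setminus\{j\}\\h_r(i)=h_r(j)}}\xi_r(i)z_i.$$
This quantity does not depend on $U_j$. For $j\in\Omega_l$ it is a median of signed entries of $Az$. Set $X_{l,j}=g(|\hat z_{l,j}|-\tau_l)$ and $X_{-1,j}=0$, and define
$$Z_l=\theta_l^{-1}\sum_{j\in\Omega_l}(X_{l,j}-X_{l-1,j}),\qquad E_g=Q^{-1}\sum_{l=0}^{l_0}Z_l.$$
The sets $\Omega_l$ decrease, so $E_g$ is a function of $Az$ and the random choices. Since $\theta_l^{-1}\le8D^2$, it has the stated Lipschitz constant, and $|Z_l|\le8D^3\tau$.

*A good event.* By (5), $Y_l=\sum_{i\in\Omega_l}\min\{1,z_i^2/\tau_l^2\}$ has mean at most $Q$. Chernoff's bound gives $\Pr(Y_l>2Q+R)\le e^{-R}$.

Condition on values of the $U_i$ for which $Y_l\le2Q+R$. Use a union bound for coordinates larger than $\tau_l$ and Chebyshev's inequality for the others. Each of the $R$ independent noise terms in $\hat z_{l,j}$ then exceeds $\tau_l$ in absolute value with probability at most $Y_l/B\le1/10$. For $R$ a sufficiently large multiple of $\Lambda$, Hoeffding's inequality shows that
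$$\mathcal G=\{|\hat z_{l,j}-z_j|\le\tau_l\text{ for all }l,j\}$$
fails with probability at most $(2D)^{-8}$. On $\mathcal G$ we have $g(|z_j|)-2\tau_l\le X_{l,j}\le g(|z_j|)$. Thus $X_{l,j}=0$ outside $J$, and $|X_{l,j}-X_{l-1,j}|\le4\tau_l$.

*Bias.* The variables $X_{l,j}$ are independent of $U_j$, so the expectations telescope to $\mathbb E\sum_lZ_l=\sum_j\mathbb EX_{l_0,j}$. This differs from $\sum_jg(|z_j|)$ by at most $2\tau_{l_0}|J|+\tau\le3\tau\sqrt{Qs}$.

*Variance.* Fix $l$. Let $\chi_i$ be $\mathbf 1\{U_i\le4\theta_l\}$ times the number of $j\in(J\cap\Omega_l)\setminus\{i\}$ that share a bucket with $i$ in some repetition. Given the variables of index $i$, this number is a sum of independent indicators with mean at most $\nu:=|J|\theta_lR/B\le R$. Hence $\mathbb E\chi_i^2\le8\theta_l\nu R$.

Resample the variables of index $i$, marking new values by primes. Suppose that both configurations lie in $\mathcal G$. For $j\ne i$, the $j$-th summand of $\theta_lZ_l$ can change only if $j$ is counted by $\chi_i$ or $\chi_i'$. Its two medians each move by at most $2|z_i|$, and also by at most $2\tau_l$ and $4\tau_l$, respectively. Consequently,
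$$\theta_l|Z_l-Z_l'|\le4\tau_l\mathbf 1_{i\in J}\big(\mathbf 1_{U_i\le\theta_l}+\mathbf 1_{U_i'\le\theta_l}\big)+6\min\{|z_i|,\tau_l\}(\chi_i+\chi_i').$$
The Efron–Stein inequality and (5) give
$$\operatorname{Var}Z_l\le C\theta_l^{-2}\big(\tau_l^2\theta_l|J|+Q\tau_l^2\nu R\big)+\tau^2\le CR^2\tau^2KQs,$$
where the term $\tau^2$ covers configurations outside $\mathcal G$. Add the $l_0+1$ standard deviations and the bias, and divide by $Q$. ∎

## B. Covering Number Transfer Bound

Let $\epsilon,\delta\in(0,1/2]$ and $\Lambda_0=\log(4dv/\epsilon)$. Put $\kappa_0=\kappa(Cv\Lambda_0^4/\epsilon^2)$. For $\ell_p$ features with $p<\infty$, we may instead put $\kappa_0=v^{(p/2-1)_+}$ and let all constants depend on $p$.

**Lemma 5.** *There is a random seed $\omega$ that determines, for every subspace $V$ of dimension at most $v$, a matrix $A_V$ and a set of $V$-good vectors in the unit ball of $V$, such that the following hold.*

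*(a) All $A_V$ have the same number of rows, at most $\Lambda_0^C\kappa_0\epsilon^{-2}\log(2/\delta)$. Every row belongs to $W$.*

*(b) Each fixed $z\in V$ with $\|z\|\le1$ is $V$-good with probability at least $1-\delta$.*

*(c) Let $z$ be $V$-good and $z'$ be $V'$-good, with $\max\{\|z\|,\|z'\|\}\ge1/2$. If $\|A_Vz-A_{V'}z'\|_\infty\le\zeta:=e^{-C\Lambda_0}$, then $\big|\|z\|-\|z'\|\big|\le\epsilon$.*

*Proof.* Let $\eta=c\epsilon/\log^2(2d)$ and $Q=\lceil C_1\kappa_0\Lambda_0^7/\eta^2\rceil$, where $C_1$ is a large constant. Then $\Lambda=\log(2dQ)\le C\Lambda_0+\log C_1$. Let $\mathcal T$ be the set of powers of two in $[\eta/(2d),1/2]$. It has $O(\Lambda_0)$ elements.

For each $\tau\in\mathcal T$, draw $O(\Lambda_0+\log(1/\delta))$ independent copies of the construction in Lemma 4 with $K=K(\tau)$. These form the seed. To obtain $A_V$, set the columns outside $I_{V,\tau}$ to zero, divide by $dQ$, and stack the matrices. Each row has $\ell_1$ norm at most one, which proves (a).

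For $z$ in the unit ball of $V$, the deleted coordinates are smaller than $\tau$ and do not contribute to $\sum_jg(|z_j|)$. By Lemma 3, the remaining vector satisfies the hypothesis of Lemma 4.

Below we use a fixed list of $e^{O(\Lambda_0)}$ pairs $(\tau,g)$. For each pair, take the median of the independent estimates. Call $z$ good if all these medians have error at most ten times the bound in Lemma 4. Markov's inequality, Hoeffding's inequality and a union bound give (b).

Each median is an $e^{O(\Lambda_0)}$-Lipschitz function of $A_Vz$, and this function does not depend on $V$. Under the assumptions of (c), with a large enough constant in $\zeta$, we therefore have
$$\Big|\sum_jg(|z_j|)-\sum_jg(|z'_j|)\Big|\le C\Lambda^2\tau\sqrt{K(\tau)s/Q}\tag{6}$$
whenever $s\ge1$ bounds the number of nonzero terms in each sum.

*General norms.* Let $(b,t)$ be as in Lemma 2. If $t>1$, both values of $G_t$ vanish. For $t\le1$, put in the list the functions
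$$g_{\tau,t}(x)=\text{length of }\{y\in[\tau,2\tau]:\ t\le y\le x\}.$$
Since $t\ge\eta/d$, their sum over $\tau\in\mathcal T$ equals $(x-t)_+$ on $[0,1]$. Only levels $\tau>t/2$ contribute.

At such a level, (6) holds with $s=\min\{b,N_\tau\}$, where $N_\tau=\max\{i\le d:\tau\lambda(i)\le1\}$. We have $\eta/2\le\tau\lambda(s)\le1$. Indeed, for $s=b$ the lower bound follows from $\tau>t/2$, and for $s<b$ it follows from $2\lambda(s)\ge\lambda(s+1)>1/\tau$.

Every index $i$ in the sum defining $K(\tau)$ thus has $\lambda(i)^2\le(64v/\eta^2)\lambda(s)^2$. Hence
$$\min\{\tau^2,\lambda(i)^{-2}\}\le\frac{\kappa_0\,s}{i\,\lambda(s)^2}.$$
For $i\ge s$ this follows from the definition of $\kappa$, and for $i<s$ from $\tau\lambda(s)\le1$. Summing over $i$ and using $s/\lambda(s)\le b/\lambda(b)$ gives
$$\tau^2K(\tau)s\le2\kappa_0\log(ed)\,b^2/\lambda(b)^2.$$
Now sum (6) over $\tau$. For $C_1$ large enough, we get $|G_t(z)-G_t(z')|\le\eta b/\lambda(b)$. Lemma 2 proves (c).

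*The $\ell_p$ norm.* For $0<x\le4\sqrt v$ we have $\min\{1,x^{-2}\}\le(16v)^{(p/2-1)_+}x^{-p}$. Taking $x=\tau i^{1/p}$ gives $K(\tau)\le C_p\kappa_0\tau^{-p}\log(ed)$. Use the functions
$$g_\tau(x)=\int_\tau^{2\tau}\mathbf 1\{y\le x\}\,(y/2\tau)^{p-1}\,dy.$$
On $[0,1]$, the sum $\sum_\tau p(2\tau)^{p-1}g_\tau(x)$ lies between $x^p-\eta/d$ and $x^p$. In (6) we may take $s=\tau^{-p}$, and the powers of $\tau$ cancel. Thus
$$\big|\|z\|_p^p-\|z'\|_p^p\big|\le\eta+C_p|\mathcal T|\Lambda^2\sqrt{\kappa_0\log(ed)/Q}\le2\eta.$$
The larger norm is at least $1/2$, so the norms differ by at most $2^p\eta\le\epsilon$. ∎

**Proof of Theorem 2.** It suffices to construct an $8\epsilon$-cover for $\epsilon\le1/8$. Let $\gamma=\rho\epsilon$, and let $\mathcal A$ be a $\gamma$-net of the unit ball of $\ell_1^m$ with $|\mathcal A|\le(3/\gamma)^m$. Consider the vectors
$$z_\varphi(l,a,s)=s^{-1}\sum_ia_i\varphi(x_i^l),\qquad l\le n,\quad a\in\mathcal A,\quad s\in\{1,\tfrac12,\tfrac14,\dots\}\cap[\gamma,1].$$
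Call $\varphi$ good if all such vectors of norm at most one are $V_\varphi$-good. Apply Lemma 5 with $1/\delta$ equal to twice the number of triples $(l,a,s)$. Then $\log(2/\delta)\le CmL$, and each $\varphi$ is good with probability at least $1/2$.

Define the *signature* of $\varphi$ as the array $\lceil A_{V_\varphi}\varphi(x_i^l)/(\zeta\gamma)\rceil$ over all $l,i$. Each row of $A_{V_\varphi}$ defines a function in $\Pi_1\mathcal F$. By Lemmas 1(b) and 5(a), the number of signatures is at most $\exp(L^Cmv\kappa_0/\epsilon^2)$.

Let $\varphi,\varphi'$ be good maps with the same signature. Fix $l$, let $h(a)=\|\sum_ia_i\varphi(x_i^l)\|$, and define $h'$ likewise. Suppose that $a\in\mathcal A$ and $h(a)>\max\{h'(a),\gamma\}$. Choose the scale $s$ with $s/2<h(a)\le s$. Lemma 5(c) applies and gives $h(a)-h'(a)\le\epsilon s\le2\epsilon h(a)$.

In all cases, therefore, $(1-2\epsilon)h\le h'+\gamma$ on $\mathcal A$. Both functions are homogeneous and $1$-Lipschitz in $\ell_1$, so
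$$(1-2\epsilon)h(a)\le h'(a)+3\gamma\|a\|_1\qquad(a\in\mathbb R^m).$$
Lemma 1(c) and symmetry give $|\hat\ell_\varphi(S^l)-\hat\ell_{\varphi'}(S^l)|\le8\epsilon$ for every $l$.

Finally, take any finite family of maps whose loss vectors are pairwise more than $8\epsilon$ apart. For some seed, at least half of them are good, and these have distinct signatures. The packing number, and hence the covering number, is at most twice the number of signatures. ∎

**Proof of Theorem 1(i).** Insert Theorem 2 into (4) with $\alpha=c\epsilon$, and use the monotonicity of $\kappa$. ∎

## C. Lower Bounds for Every Head Set

In all lower bounds the labels are $y=\pm1$. Writing $w=(w_+-w_-)/2\in W$, the margin of an example is $2y\langle w,\varphi(x)\rangle$. It suffices to treat $\rho=1$ or $\rho=2$, since smaller margins follow by scaling the features down.

Our maps are linear on a space of dimension at most $v$, so $\Pi_1\mathcal F$ has VC-dimension at most $v$. We take $\mathcal X$ to be the union of the supports of the tasks.

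**Lemma 6.** *Let $\mu_1,\dots,\mu_T$ be tasks, with $T\ge2$, and let $\mathcal D=\{\varphi_\sigma:\sigma\in\{\pm\}^T\}$. Suppose that $\mathbb E_{S\sim\mu_t^m}\hat\ell_{\varphi_\sigma}(S)$ is at most $a_t$ when $\sigma_t=+$, and at least $a_t+\gamma$ otherwise. In the uniform environment on these tasks, $\Delta_{n,m}\ge c\gamma\min\{1,\sqrt{T/n}\}$.*

*Proof.* Let $N_t$ count the occurrences of task $t$, and put $D_t=1/T-N_t/n$. Choose $\sigma_t=-$ exactly when $D_t>0$. Given the task identities, the expected deviation of $\varphi_\sigma$ is at least $\sum_tD_ta_t+\gamma\sum_t(D_t)_+$. The first sum has mean zero.

If $n\le T$, then $\mathbb E\sum_t(D_t)_+\ge\Pr(N_1=0)\ge1/4$. If $n>T$, this expectation equals $\frac T{2n}\mathbb E|N_1-n/T|\ge c\sqrt{T/n}$, by the standard bound on the mean absolute deviation of a binomial variable. ∎

We also use the following consequence of Hoeffding's inequality for random sign vectors. If $h\ge4\alpha^{-2}\log(2q)$, then $\mathbb R^h$ contains $q$ Euclidean unit vectors whose pairwise inner products are at most $\alpha$ in absolute value.

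**Proof of Theorem 1(ii)–(iii).** Choose $(b,N)$ attaining $\kappa(u)$. If $N<2b$, then $\kappa(u)<2$, and we replace the pair by $(1,2)$. With $r=\lambda(N)/\lambda(b)$, we then have in either case
$$N\ge2b,\qquad1\le r^2\le u,\qquad N/(br^2)\ge\kappa(u)/4.$$

*Construction.* Let $q=\lfloor N/b\rfloor-1\ge N/(3b)$. Take disjoint coordinate blocks $B_0,\dots,B_q$ of size $b$, and put
$$f_t=\mathbf 1_{B_t}/\lambda(b),\qquad w^{(t)}=\lambda(b)\mathbf 1_{B_t}/b\in W.$$
Then $\|f_t\|=\langle w^{(t)},f_t\rangle=1$. Let $h=\lceil1600r^2\log(2d)\rceil$. Choose unit vectors $a_1,\dots,a_q\in\mathbb R^h$ with $|\langle a_t,a_{t'}\rangle|\le1/(20r)$ for $t\ne t'$.

Put $M=\lfloor(v-1)/(2h)\rfloor$. If the constant in the definition of $u$ is small enough, then $M\ge\max\{2,v/(4h)\}$. Hence $T:=Mq\ge cu\kappa(u)$.

An input consists of a scalar $x_0$ and slots $x_{j,\iota}\in\mathbb R^h$ for $j\le M$ and $\iota\in\{\pm\}$. Its dimension is at most $v$. For $\sigma\in\{\pm\}^{M\times q}$, define
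$$\varphi_\sigma(x)=\frac{x_0}8f_0+\frac12\sum_{j\le M}\sum_{t=1}^q\langle a_t,x_{j,\sigma_{j,t}}\rangle f_t.$$
The task $\mu_{j,t,\iota}$ draws independent uniform signs $y,\xi$. Its label is $y$, and its input has $x_0=y\xi$, $x_{j,\iota}=ya_t$ and all other slots zero. On this task,
$$y\varphi_\sigma(x)=\frac\xi8f_0+\frac12\mathbf 1\{\sigma_{j,t}=\iota\}f_t+e.$$
The vector $e$ does not depend on $y$ or $\xi$, and vanishes on $B_0\cup B_t$. It has at most $N$ nonzero entries, each at most $1/(40r\lambda(b))$ in absolute value. Thus $\|e\|\le1/40$, and the family is $v$-admissible.

The margin of a fixed head depends only on $\xi$. Denote it by $\mathfrak m(\xi)$.

*Case $\sigma_{j,t}=\iota$.* The head $w^{(t)}$ has margin $1$, so $\hat\ell_{\varphi_\sigma}(S)=0$. Every minimizer has $\mathfrak m(\xi)\ge1$ for some $\xi$. Since $|\mathfrak m(1)-\mathfrak m(-1)|\le1/2$, it never misclassifies.

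*Case $\sigma_{j,t}\ne\iota$.* Every margin is at most $1/4+1/20$, so $\hat\ell_{\varphi_\sigma}(S)\ge1/2$. One of $\pm w^{(0)}$ has margin $1/4$ on at least half of $S$, so $\hat\ell_{\varphi_\sigma}(S)\le7/8$. Every minimizer therefore has $\mathfrak m(\xi)\ge1/8$ for some $\xi$. But $\mathfrak m(1)+\mathfrak m(-1)=4\langle w,e\rangle\le1/10$. The other margin is negative, and the misclassification probability is $1/2$.

Lemma 6, applied to the tasks $\mu_{j,t,+}$ with $\gamma=1/2$, proves (ii). In the same environment with $n\le T/2$, choose $\sigma_{j,t}=+$ exactly on the observed tasks. This map has empirical loss zero and transfer risk at least $1/4$, as claimed after Theorem 1.

For (iii), draw $\sigma^*$ uniformly and let the environment be uniform on the tasks $\mu_{j,t,\sigma^*_{j,t}}$. The base-learner with $\varphi_{\sigma^*}$ never misclassifies. If $n\le T/2$, the index $(j,t)$ of a new task is unseen with probability at least $1/2$. On that event, $\sigma^*_{j,t}$ is independent of the training data, so the selected map has the wrong sign with probability $1/2$. The average misclassification probability is at least $1/8$, and some $\sigma^*$ attains at least this value. ∎

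## D. Dimension-Free Transfer Bounds

**Proof of the upper bounds in Theorem 3.** Let $V$ be a normed space of dimension at most $v$, and let $0<\epsilon<1$. In each of the following cases there is a linear map $U:V\to\ell_p^{d'}$ with $(1-\epsilon)\|z\|\le\|Uz\|_p\le\|z\|$:

- $V\subset\ell_p$ with $1\le p<\infty$, and $d'\le(2v/\epsilon)^{C_p}$ (Bourgain et al. 1989);
- $V\subset\ell_1$ with $p=1$, and $d'\le Cv\epsilon^{-2}\log(2v)$ (Talagrand 1990);
- $V$ arbitrary with $p=\infty$, and $d'\le(3/\epsilon)^v$, by taking a net of the dual ball.

Replace each $\varphi$ by $U_\varphi\varphi$, where $U_\varphi$ embeds $V_\varphi$. By Lemma 1(c), every task loss changes by at most $\epsilon$. By the Hahn–Banach theorem, every new scoring function belongs to the old class $\Pi_1\mathcal F$. The new family is therefore $v$-admissible.

Using the first embedding at each scale removes $d$ from the $\ell_p$ bound of Theorem 2. Then (4), with $\alpha=1/(2\sqrt n)$, gives $L_0^{C_p}\sqrt{mv^{\max\{1,p/2\}}/n}$ for all $1\le p<\infty$.

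Alternatively, round each of the $d'$ coordinates to precision $\rho\epsilon/(2d')$. Maps with equal rounded values have task losses within $\epsilon$ of each other. Lemma 1(b) gives
$$\log\mathcal N(3\epsilon)\le d'v\log\big(12mnd'/(\rho\epsilon)\big).$$
With the second embedding, (4) yields $L_0^C\sqrt{v^2/n}$, which completes the upper bound in (ii). With the third, it yields the upper bound in (iii).

It remains to remove $m$ from (i) at fixed accuracy. Let $\mu_S$ be the empirical distribution of $S$. By (1),
$$0\le\hat\ell_\varphi(S)-\mathbb E_{S'\sim\mu_S^{m_0}}\hat\ell_\varphi(S')\le4k\mathfrak r_{m_0}/\rho.$$
Regard the law of $\mu_S$ as a new environment. Jensen's inequality gives
$$\Delta_{n,m}\le\Delta^*_{n,m_0}(W,v)+4k\mathfrak r_{m_0}/\rho.$$
For $1<p<\infty$, the space $\ell_p$ has type $\min\{p,2\}$, so $\mathfrak r_{m_0}\le C_pm_0^{-1+1/\min\{p,2\}}$. We can thus choose $m_0$ depending only on $p,k,\rho,\epsilon$. For any norm, Lemma 1(a) permits $m_0=O(v)$ at fixed $k,\rho,\epsilon$. This removes the logarithms of $m$ from the table. ∎

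**Proof of the lower bounds in Theorem 3.** For (i), apply Theorem 1(ii) with $d=2$ when $p\le2$, and with $d=\lceil v^{p/2}\rceil$ when $p>2$. For (iii), take $d=\lfloor e^{cv}\rfloor$ with a sufficiently small constant, and use $\kappa\equiv d$.

For (ii) we use two published results. Here $\operatorname{dist}$ is relative Hamming distance, and $\delta_0,\beta_0\in(0,1]$ are absolute constants.

- **Codes** (Spielman 1996). For each $h$ there is a systematic code $\mathrm{Enc}:\{\pm1\}^h\to\{\pm1\}^N$, with $N=O(h)$ and relative distance at least $\delta_0$, computed by a circuit of size $O(h)$.
- **Assignment testers** (Dinur 2007, building on Ben-Sasson and Sudan 2008). Let a circuit of size $s$ accept a nonempty set $\mathcal C\subset\{\pm1\}^N$. There is a 3-CNF formula of size $s\operatorname{polylog}s$, in the inputs and auxiliary variables, with two properties. Every input in $\mathcal C$ extends to a satisfying assignment. Every extension of an input $w$ violates at least a fraction $\beta_0\operatorname{dist}(w,\mathcal C)$ of the clauses.

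The second statement is obtained from Dinur's by writing each constant-size constraint as a constant number of clauses, each on three distinct variables.

For $t\le h$, let $F_t$ be the formula for $\mathcal C_t=\{\mathrm{Enc}(\pi):\pi_t=1\}$. Let all the formulas use the variables $w_1,\dots,w_{d-1}$, the first $N$ being the inputs, where $d\le Ch\log^C(2h)$. Add a coordinate $w_0$.

Put $M=\lfloor v/2\rfloor$. For $\sigma=(\sigma_1,\dots,\sigma_M)\in(\{\pm1\}^h)^M$ and $(x,x')\in\mathbb R^d\times\mathbb R^M$, define
$$\varphi_\sigma(x,x')=x+\frac12\sum_{j\le M}x'_j\Big(e_0+\frac1N\sum_{i=1}^N\mathrm{Enc}(\sigma_j)_i\,e_i\Big).$$
The task $\mu_{j,t}$ has a uniform label $y$. Its input is $y$ times the following random point:

- with probability $2/3$, the point $(e_0,0)$;
- with probability $1/6$, the point $(0,e_j)$;
- with probability $1/6$, the point $\big((\alpha_1e_{i_1}+\alpha_2e_{i_2}+\alpha_3e_{i_3}-2e_0)/5,\ 0\big)$, where $i_1,i_2,i_3$ index a uniform clause of $F_t$ and $\alpha$ is uniform among its seven satisfying assignments.

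All features have $\ell_1$ norm one. For $\rho=2$, the expected loss of $w\in[-1,1]^d$ is $1-\Gamma(w)$, where $\Gamma(w)=\mathbb E(y\langle w,\varphi_\sigma(x,x')\rangle)_+$. The function $\Gamma$ is convex, so its maximum is attained at a vertex of the cube. Vertices with $w_0=-1$ have $\Gamma\le1/3$. At a vertex with $w_0=1$,
$$\Gamma(w)=\frac23+\frac{1-\operatorname{dist}(w_{1:N},\mathrm{Enc}(\sigma_j))}6+\frac{1-\operatorname{viol}_t(w)}{210},$$
where $\operatorname{viol}_t(w)$ is the fraction of violated clauses of $F_t$.

If $\sigma_{j,t}=1$, the maximum is $5/6+1/210$. Otherwise $\mathrm{Enc}(\sigma_j)$ is at distance at least $\delta_0$ from $\mathcal C_t$, and so
$$\operatorname{viol}_t(w)\ge\beta_0\big(\delta_0-\operatorname{dist}(w_{1:N},\mathrm{Enc}(\sigma_j))\big).$$
The maximum is then smaller by at least $\gamma_0=\beta_0\delta_0/210$.

By (1), the expected empirical minimum is within $4\sqrt{d/m}$ of the population minimum. Choose $h$ as large as possible subject to $d\le c\min\{m,v\}$. For $c$ small, the input dimension is at most $v$ and a gap of $\gamma_0/2$ remains. Lemma 6 applies with $T=Mh\ge v\min\{m,v\}/\log^Cv$.

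If no such $h$ exists, then $\min\{m,v\}=O(1)$, and Theorem 1(ii) with $d=2$ gives the claim. ∎

**Proof of Theorem 4.** We have $i^{1/p}/2\le\lambda(i)\le i^{1/p}$, so $\kappa(u)\le4(4u)^{p/2-1}$. Apply Theorem 1(i) with $\epsilon=\sqrt v(m/n)^{1/p}$. This gives the upper bound, which is trivial if $\epsilon\ge1$.

For the lower bound, let $T=2n$ and $\alpha=2\sqrt{\log(2T)/v}\le1/2$. Choose unit vectors $a_1,\dots,a_T\in\mathbb R^v$ with pairwise inner products at most $\alpha$ in absolute value. Put $\beta=(1+\alpha T^{1/p})^{-1}$, $u_+=(1,0)$ and $u_-=2^{-1/p}(1,1)$. Define
$$\varphi_\sigma(x)=\beta\big(\langle a_t,x\rangle u_{\sigma_t}\big)_{t\le T}\in\mathbb R^{2T}.$$
The task $\mu_t$ produces $(ya_t,y)$ for a uniform sign $y$.

The norm $\|\varphi_\sigma(a_t)\|_p$ is at most one and does not depend on $\sigma$. The norm $\|\varphi_\sigma(a_t)\|_\infty$ equals $\beta$ if $\sigma_t=+$, and $2^{-1/p}\beta$ otherwise. For $\rho=2$, every sample from $\mu_t$ has $\hat\ell_{\varphi_\sigma}(S)=1-\|\varphi_\sigma(a_t)\|$.

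Lemma 6 therefore applies with $\gamma=\beta(1-2^{-1/p})/2$. Since $v\le n^{2/p}$, we have $\alpha T^{1/p}\ge1$, and so $\gamma\ge c_p\sqrt{v/\log(2n)}\,n^{-1/p}$. ∎
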